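# Sharp Size Bounds for Linear Lagrange Multiplier Models on Intersectional Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraining every intersection of $d$ protected attributes takes exponentially many Lagrange multipliers. Narasimhan et al. proposed replacing them with a small "multiplier model", and left open what such a model can still guarantee. We answer this for their linear model with non-negative features. We assume that every intersection, however small, carries a constraint, that constraint values are at most one, and that the features may depend on the data distribution. The goal is a mass-weighted violation of at most $\epsilon\le1/2$ on every group.

For categorical attributes, the optimal number of parameters under the worst distribution is $4^{\sqrt{d\ln(1/\epsilon)}}$, up to a factor polynomial in $d/\epsilon$. For fixed $\epsilon$, we also find the asymptotic logarithm of the optimal size in two related settings. It is $\sqrt{(2/e)\ln(1/\epsilon)\,d\ln d}$ when the attributes are binary and one may only keep a subset of the group constraints, so multiplier models beat constraint selection by a superpolynomial margin. It is $\pi\sqrt{(2/3)\,d\ln(1/\epsilon)}$ for groups defined by thresholds. If constraint values must also be at least $-1$, all three leading constants remain optimal as $\epsilon\to0$.

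## 1 Introduction

Fairness requirements are often imposed as constraints on a training problem, and then enforced through a Lagrangian. This is cheap when there are few protected groups. It stops being cheap when groups can be intersected: $d$ binary attributes already define $3^d$ groups, and a model can treat each attribute well while treating an intersection badly [2].

Narasimhan et al. [1] address this by making the multipliers the output of a model. Their guarantee is stated in terms of a violation function $\Phi$ determined by that model. For a linear model with $k$ non-negative features, they observe that the method enforces $k$ weighted averages of the constraints, and they describe this as failing gracefully. Their analysis does not say how many averages it takes to protect the groups that one actually cares about.

We determine this number. It is subexponential in $d$ for every distribution of the attributes, however they are correlated, and it does not grow with the number of values per attribute. It is also superpolynomial for some distributions, which limits any strengthening of the guarantee in [1] for these models.

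**Table 1:** Optimal size $k$ for violation $\epsilon$ under the worst distribution, with $L=\ln(1/\epsilon)$. Constraint values are at most $1$ and are not bounded below. The $o(1)$ terms are for fixed $\epsilon$ and $d\to\infty$.

| Groups | Multipliers | $\ln k$ |
|---|---|---|
| Binary conjunctions | Shared across full intersections | at least $(1-2\epsilon)\,d\ln2$ |
| Binary conjunctions | One per selected group | $(1+o(1))\sqrt{(2/e)\,Ld\ln d}$ |
| Categorical conjunctions | Linear model | $2\ln 2\,\sqrt{Ld}\pm O(\ln(d/\epsilon))$ |
| Thresholds | Linear model | $(1+o(1))\,\pi\sqrt{2Ld/3}$ |

Table 1 summarizes our results, which appear in the following order: (i) Section 4 shows that sharing multipliers still requires exponentially many of them; (ii) Theorem 1 in Section 5 gives the optimal size of a linear model up to a polynomial factor; (iii) Section 5.2 gives the exact exponent for constraint selection; (iv) Section 5.3 does the same for threshold groups; (v) Section 5.4 derives the sharp constant in a known theorem on disjoint pairs of sets.

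## 2 Related Work

Kearns et al. [2] and Hébert-Johnson et al. [3] handle large families of groups with an oracle that searches for a violated constraint. Němeček et al. [4] carry out this search over conjunctions by mixed-integer optimization. In these methods, the constraints that get used depend on the classifier being trained. Our features are fixed beforehand and work for every classifier.

Boero et al. [5] bound the error of a parameterized dual in terms of its $L_1$ distance from an optimal multiplier. Lakshminarayanan et al. [6] analyze non-negative aggregation of the constraints of a Markov decision process. Smola and Smola [7] bound the unfairness left by finitely many equality criteria in a kernel space. None of these gives the size needed for intersectional inequality constraints.

The closest mathematical work concerns set disjointness. Membership in a conjunction is a disjointness test, and communication protocols give non-negative factorizations [8]. For product distributions and small constant error, Babai et al. [9] placed the communication complexity between $\Omega(\sqrt d)$ and $O(\sqrt d\log d)$, and Bottesch et al. [10] removed the logarithm. Hunter et al. [11] proved that two set families with an $\epsilon$ fraction of disjoint pairs contain cross-disjoint subfamilies of relative size $2^{-O(\sqrt{d\log(1/\epsilon)})}$. The square-root scale is therefore due to this line of work. To our knowledge, the exact constant, the polynomial precision, and the results for selection and thresholds are new.

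Our construction separates two disjoint sets by a random set, as in Håstad and Wigderson [12], and sparsifies by sampling, as in Newman [13]. The sharp constants come from choosing the random set adaptively, one attribute at a time, so as to control a moment slightly above the first.

## 3 Modeling Intersectional Constraints

Let $X=X_1\times\dots\times X_d$ be a finite set of attribute profiles with distribution $\mu$. We write $\mu(f)=\sum_x\mu(x)f(x)$. Throughout, $d\ge2$, $0<\epsilon\le1/2$ and $L=\ln(1/\epsilon)$. The learning problem is

$$\min_\theta\ g(\theta)\quad\text{s.t.}\quad h(\theta;x)\le0\ \text{ for all }x\in X,$$

where $h\le1$. For example, $h(\theta;x)$ could be the error rate on profile $x$, minus the overall error rate, minus a tolerance.

A group is a product set $S=S_1\times\dots\times S_d$, and its violation is $\mu(h\mathbf 1_S)$. It is a *conjunction* if each $S_i$ is a single value or all of $X_i$. For ordered attributes, it is a *threshold group* if each $S_i$ has the form $\{x_i\ge b_i\}$. Single profiles are conjunctions, so on the support of $\mu$, constraining every profile is equivalent to constraining every conjunction.

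A *linear multiplier model* of size $k$ consists of features $M_1,\dots,M_k:X\to\mathbb R_+$. Its multipliers are the functions $w=\sum_j\gamma_jM_j$ with $\gamma\ge0$, and its Lagrangian is $g+\mu(wh)$. As noted in [1], it enforces the constraints $\mu(M_jh)\le0$.

**Definition 1 (Safe model).** *Let $B\in[1,\infty]$. A model is $(\epsilon,B)$-safe for a family $\mathcal G$ of groups if every real function $h$ with $-B\le h\le1$ and $\mu(M_jh)\le0$ for all $j$ satisfies $\mu(h\mathbf 1_S)\le\epsilon$ for all $S\in\mathcal G$. When $B=\infty$, we say that it is $\epsilon$-safe.*

Safety for one value of $B$ implies safety for all smaller values. Our constructions all achieve $B=\infty$.

**Lemma 1.** *A model is $(\epsilon,B)$-safe if and only if each $S\in\mathcal G$ has a multiplier $w$ with*

$$\mu\big((\mathbf 1_S-w)_+\big)+B\,\mu\big((w-\mathbf 1_S)_+\big)\le\epsilon .$$

*For $B=\infty$, this means that $w\le\mathbf 1_S$ on the support of $\mu$ and $\mu(\mathbf 1_S-w)\le\epsilon$.*

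*Proof.* Maximizing $\mu(h\mathbf 1_S)$ in Definition 1 is a feasible, bounded linear program. Its dual is $\min_w\sup_{-B\le h\le1}\mu(h(\mathbf 1_S-w))$, and the inner supremum is the displayed expression. □

Safety feeds directly into the analysis of [1]. Restrict an $\epsilon$-safe model to multipliers with $w\le1$ on the support of $\mu$. By Lemma 1,

$$\Phi(h):=\Big(\max_{S\in\mathcal G}\mu(h\mathbf 1_S)-\epsilon\Big)_+\le\max_w\mu(wh),$$

so $\Phi$ is a violation function in their sense. Suppose that the problem is feasible and that $g$ has range at most $G$. Their Theorem 1 then says that any $\sqrt\eta$-approximate mixed equilibrium of $g+\eta^{-1/2}\mu(wh)$ is $\sqrt\eta$-optimal in expectation, and has expected violation at most $\epsilon+G\sqrt\eta+\eta$ on every group.

## 4 Simple Example: Shared Multipliers

The simplest model in [1] partitions the constraints and gives each part one multiplier. Here, its features are the indicators of a partition of $X$.

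**Proposition 1.** *Let $\mu$ be uniform on $\{0,1\}^d$. A partition that is $\epsilon$-safe for conjunctions has at least $2^{(1-2\epsilon)d}$ parts.*

*Proof.* By Lemma 1, each of the $2d$ groups $\{x_i=v\}$ contains parts of total mass at least $1/2-\epsilon$. Let $f(P)$ count the attributes that are constant on the part $P$. Summing over these groups gives $\sum_P\mu(P)f(P)\ge(1-2\epsilon)d$. Since $\mu(P)\le2^{-f(P)}$, the partition has entropy at least $(1-2\epsilon)d$ bits. □

**Overlapping features:** To see how overlap helps, identify binary profiles with subsets of $[d]$, and write

$$S_A=\{x:x\cap A=\emptyset\}.$$

Suppose that $x$ is a uniformly random set of size $a$, and that $|A|=a$. For a uniformly random $U\subseteq[d]$,

$$\mathbf 1_{S_A}(x)=4^a\,\mathbb E_U\big[\mathbf 1\{x\subseteq U\}\,\mathbf 1\{A\cap U=\emptyset\}\big].$$

Sampling somewhat more than $4^a$ features $\mathbf 1\{x\subseteq U\}$ thus approximates all of these groups. Their mass is about $e^{-a^2/d}$, so they stop mattering at $a\approx\sqrt{Ld}$. The next section shows that no distribution is substantially harder than this one.

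## 5 Construction & Analysis

Let $k_{\rm lin}(d,\epsilon)$ be the least $k$ such that, for all finite alphabets and all $\mu$, some model of size at most $k$ is $\epsilon$-safe for conjunctions.

**Theorem 1.** *There is an absolute constant $C$ such that*

$$(\epsilon/d)^C\,4^{\sqrt{Ld}}\ \le\ k_{\rm lin}(d,\epsilon)\ \le\ (d/\epsilon)^C\,4^{\sqrt{Ld}} .$$

*Moreover, for every $B\in[1,\infty]$ there is a distribution on $\{0,1\}^d$ under which every model that is $(\epsilon,B)$-safe for conjunctions has size at least*

$$(\epsilon/d)^C\,4^{(\sqrt L-3B^{-1/4})\sqrt d}.$$

*Proof.* In Appendix A.2. □

### 5.1 Construction

All of our upper bounds start from an exact identity

$$\mathbf 1_S(x)=\mathbb E[\alpha(x)\beta(S)],$$

where $\alpha$ and $\beta$ are random non-negative functions. We truncate the product $\alpha\beta$ at a level $T$ and draw about $T$ samples, up to a polynomial factor. The sampled $\alpha$'s become the features, and the sampled $\beta(S)$'s become the parameters for the group $S$.

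Truncation loses at most $T^{-t}$ times the $(1+t)$-th moment of $\alpha\beta$. We build the identity one attribute at a time, reweighting the distribution after each step. The moment is then at most $K^d$, where $K$ is its worst-case value for a *single* attribute. This holds under arbitrary correlations, so each upper bound reduces to a one-attribute inequality. For Theorem 1, that inequality gives $K=1+(2^t-1)^2$.

### 5.2 Selecting Constraints

The usual alternative to a multiplier model is to keep some group constraints and discard the rest. Let $k_{\rm sel}(d,\epsilon)$ be the least $k$ such that every distribution on $\{0,1\}^d$ has an $\epsilon$-safe model for conjunctions whose features are at most $k$ indicators of conjunctions.

**Theorem 2.** *For fixed $\epsilon$ and $d\to\infty$,*

$$\ln k_{\rm sel}(d,\epsilon)=(1+o(1))\sqrt{(2/e)\,Ld\ln d}.$$

*For $(\epsilon,1)$-safe models, the lower bound holds with its leading constant multiplied by a factor that tends to $1$ as $\epsilon\to0$.*

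*Proof.* In Appendix A.3. □

A subexponential number of the $3^d$ constraints therefore always suffices. However, for fixed $\epsilon$ we have $k_{\rm sel}=k_{\rm lin}^{\Theta(\sqrt{\ln d})}$. Even the best selection is superpolynomially larger, in the worst case, than the best multiplier model.

### 5.3 Threshold Groups

The intersectional experiment in [1] forms groups by thresholding ordered attributes. Define $k_{\rm thr}$ in the same way as $k_{\rm lin}$, but for threshold groups over arbitrary finite ordered alphabets.

**Theorem 3.** *For fixed $\epsilon$ and $d\to\infty$,*

$$\ln k_{\rm thr}(d,\epsilon)=(1+o(1))\,\pi\sqrt{2Ld/3}.$$

*For $(\epsilon,1)$-safe models, the lower bound holds with its leading constant multiplied by a factor that tends to $1$ as $\epsilon\to0$.*

*Proof.* In Appendix A.4. □

Allowing arbitrarily many thresholds per attribute thus raises the constant only from $2\ln2\approx1.39$ to $\pi\sqrt{2/3}\approx2.57$.

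### 5.4 Disjoint Pairs

The inequality behind Theorem 1 also determines the constant in the theorem of Hunter et al. [11].

**Corollary 1.** *Let $x$ and $A$ be independent random subsets of $[d]$ that are disjoint with probability at least $\epsilon$. Then, for an absolute constant $C$, some $U\subseteq[d]$ satisfies*

$$\Pr[x\subseteq U]\,\Pr[A\cap U=\emptyset]\ge(\epsilon/d)^C\,4^{-\sqrt{Ld}}.$$

*This is optimal up to a factor polynomial in $d/\epsilon$.*

*Proof.* In Appendix A.2. □

## 6 Limitations

Our upper bounds are existence results. The features depend on $\mu$, and we do not claim that they can be computed efficiently.

The upper bounds also rely on small intersections being constrained, whereas the experiment in [1] discards groups below $1\%$ of the data. This assumption is necessary for $\epsilon$-safety. Let $\mu$ be uniform on the $d$ singletons, and suppose that features must be non-negative combinations of groups of mass at least $\eta$. Every nonzero feature is then positive on at least $\eta d$ singletons. A group containing a random three quarters of the singletons includes a given feature's support with probability $e^{-\Omega(\eta d)}$. By Lemma 1, $e^{\Omega(\eta d)}$ features are needed.

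Our lower bounds concern linear models with non-negative features and weights. They do not cover signed features or neural networks. A small nonlinear model can represent every group indicator, but its Lagrangian is generally not concave in the multiplier parameters.

## Broader Impact

These results say how far averaged fairness constraints can be trusted to protect groups that are not constrained individually. The guarantee weights each group by its mass, so it gives no protection to a group of mass below $\epsilon$. The lower bounds show that a polynomial-size non-negative linear model cannot, in general, replace an audit of the trained classifier.

## A Proofs

### A.1 Factorizations

Fix $t\in(0,1]$ and let $p=1+t$. A *factorization* of $(X,\mathcal G)$ is a random pair of functions $\alpha:X\to\mathbb R_+$ and $\beta:\mathcal G\to\mathbb R_+$, with finitely many outcomes, such that

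$$\mathbb E[\alpha(x)\beta(S)]=\mathbf 1_S(x)\quad\text{for all }x\in X,\ S\in\mathcal G.$$

Its *cost* under finite measures $\mu$ on $X$ and $\nu$ on $\mathcal G$ is $\mathbb E[\mu(\alpha^p)\,\nu(\beta^p)]$.

We say that $\mathcal G$ *has constant* $K\ge1$ if every pair $\mu,\nu$ has a factorization of cost at most $K|\mu||\nu|$, where $|\cdot|$ denotes total mass. By homogeneity, it is enough to check probability measures. A factorization is *selecting* if $\alpha$ is always the indicator of a conjunction.

**Lemma 2.** *If $\mathcal G_1$ and $\mathcal G_2$ have constants $K_1$ and $K_2$, then the family of products $S_1\times S_2$ has constant $K_1K_2$. The same holds when only selecting factorizations are allowed.*

*Proof.* Given $\mu$ and $\nu$, draw $(\alpha_1,\beta_1)$ from a factorization of $\mathcal G_1$ whose cost under the first marginals is at most $K_1|\mu||\nu|$. Define

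$$\mu'(x_2)=\sum_{x_1}\mu(x_1,x_2)\alpha_1(x_1)^p,\qquad \nu'(S_2)=\sum_{S_1}\nu(S_1,S_2)\beta_1(S_1)^p.$$

Conditionally on $(\alpha_1,\beta_1)$, draw $(\alpha_2,\beta_2)$ from a factorization of $\mathcal G_2$ whose cost under $\mu',\nu'$ is at most $K_2|\mu'||\nu'|$. Set $\alpha=\alpha_1\alpha_2$ and $\beta=\beta_1\beta_2$.

The conditional mean of $\alpha_2(x_2)\beta_2(S_2)$ is always $\mathbf 1_{S_2}(x_2)$, so $(\alpha,\beta)$ is a factorization. Its cost is

$$\mathbb E[\mu'(\alpha_2^p)\nu'(\beta_2^p)]\le K_2\,\mathbb E\big[|\mu'||\nu'|\big]\le K_1K_2|\mu||\nu|.$$

If both steps are selecting, then so is the result. □

**Lemma 3.** *Suppose that $\mathcal G$ has constant $\mathcal K$, and that $T^{-t}\mathcal K\le\epsilon e^{-2/d}$. Then every distribution $\mu$ has an $\epsilon$-safe model of size*

$$O\big(T\,(d/\epsilon)^3\ln(3|X||\mathcal G|)\big).$$

*If the constant is achieved by selecting factorizations, then the features are indicators of conjunctions.*

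*Proof.* We first find one factorization that works for all groups. Associate with each factorization the vector $m(S)=\mathbb E[\mu(\alpha^p)\beta(S)^p]$. These vectors form a convex set, because factorizations can be mixed. For every distribution $\nu$, the set contains a vector with $\nu(m)\le\mathcal K$. By the separating hyperplane theorem, it contains a vector with $m(S)<e^{1/d}\mathcal K$ for all $S$. Fix the corresponding factorization, and let $\delta=\epsilon/(6d)$.

Next, we truncate. For each outcome, the functions $\alpha_\tau=\alpha\mathbf 1\{\alpha\le\tau\}$ form a finite increasing chain. Divide $[0,\mu(\alpha)]$ into at most $1+1/\delta$ intervals of length at most $\delta\mu(\alpha)$. For each interval, retain the smallest $\alpha_\tau$ whose mean lies in it.

For a group with $\beta(S)>0$, let $\phi_S$ be the retained function from the interval that contains the mean of $\alpha_{T/\beta(S)}$. Put $Y(x,S)=\beta(S)\phi_S(x)$, with $Y=0$ if $\beta(S)=0$. Then $0\le Y\le\min(T,\alpha\beta)$. Since $\alpha\beta\,\mathbf 1\{\alpha\beta>T\}\le T^{-t}(\alpha\beta)^p$,

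$$\mu\big(\mathbf 1_S-\mathbb EY(\cdot,S)\big)\le T^{-t}m(S)+\delta\,\mathbb E[\mu(\alpha)\beta(S)]\le\epsilon e^{-1/d}+\delta .$$

Finally, we sample. Let $\bar Y$ be the average of $Y$ over $N=\lceil3T\delta^{-2}\ln(3|X||\mathcal G|)\rceil$ independent outcomes. Each $Y(x,S)$ lies in $[0,T]$ and has mean at most $1$, so its variance is at most $T$. By Bernstein's inequality and a union bound, some sample has $|\bar Y-\mathbb EY|\le\delta$ for all $x$ and $S$.

Take the nonzero retained functions of this sample as the features. There are at most $N(1+1/\delta)$ of them. The multiplier $w=\bar Y(\cdot,S)/(1+\delta)$ vanishes outside $S$, is at most $1$, and is at least $\mathbb EY-2\delta$. Hence

$$\mu(\mathbf 1_S-w)\le\epsilon e^{-1/d}+3\delta\le\epsilon,$$

and Lemma 1 applies. If $\alpha$ is an indicator, then its only nonzero truncation is $\alpha$ itself. □

For the lower bounds, call $E\times F\subseteq X\times\mathcal G$ a *rectangle* if every $x\in E$ belongs to every $S\in F$. The support of each outcome of $\alpha\beta$ is a rectangle.

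**Lemma 4.** *Let $\mu$ and $\nu$ be distributions such that every rectangle has $(\mu\times\nu)$-measure at most $R$. Suppose that $\mathbb E_{S\sim\nu}\,\mu(S)\ge(1+\delta)\epsilon$, where $0<\delta\le1$.*

*(a) Every $\epsilon$-safe model has size $k\ge\delta\epsilon/R$.*

*(b) If $\mathcal G$ has constant $\mathcal K$ and $T^{-t}\mathcal K\le e^{-2\delta}$, then every $(\epsilon,\delta^{-2})$-safe model has size $k\ge\delta^2\epsilon/(2RT)$.*

*Proof.* Let $w(x,S)=\sum_j\gamma_j(S)M_j(x)$ collect the multipliers from Lemma 1. All integrals below are with respect to $\mu\times\nu$. In both cases,

$$I:=\int\min(w,\mathbf 1_S)\ge\delta\epsilon.$$

In case (a), each term $\gamma_jM_j$, restricted to the support of $\mu$, is supported on a rectangle. Thus $I\le kR$.

In case (b), we have $\int w\le I+\delta^2\epsilon\le(1+\delta)I$. For each $j$, choose a factorization whose cost under the measures $M_j\mu$ and $\gamma_j\nu$ is at most $\mathcal K\int\gamma_jM_j$. Splitting on whether $\alpha\beta\le T$ gives, pointwise,

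$$\min(\gamma_jM_j,\mathbf 1_S)=\mathbb E\big[\min(\gamma_jM_j,1)\,\alpha\beta\big]\le T\Pr[\alpha\beta>0]+T^{-t}\gamma_jM_j\,\mathbb E[(\alpha\beta)^p].$$

Integrate and sum over $j$, using the subadditivity of $\min(\cdot,\mathbf 1_S)$:

$$I\le kTR+e^{-2\delta}(1+\delta)I\le kTR+(1-\delta/2)I.$$

Rearranging proves the claim. □

### A.2 Proofs of Theorem 1 and Corollary 1

Let $\mathcal G_0=\{S_A:A\subseteq[d]\}$. This is the $d$-fold product of the one-attribute family $\{\{0\},*\}$, where $*=\{0,1\}$.

**Lemma 5.** *The family $\{\{0\},*\}$ has constant $1+s^2$, where $s=2^t-1$.*

*Proof.* We use the elementary inequality (see [14])

$$(u+v)^p\le u^p+v^p+(2^p-2)(uv)^{p/2}\qquad(u,v>0,\ 1\le p\le2).\tag{1}$$

To verify it, scale so that $u=e^y$ and $v=e^{-y}$ with $y\ge0$. Equality holds at $y=0$. The derivative of $(u+v)^p-u^p-v^p$ in $y$ is

$$p\big[(u+v)^{p-1}(u-v)-(u^p-v^p)\big].$$

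By homogeneity, this is non-positive provided that $u^p-v^p\ge u-v$ whenever $u+v=1$ and $u\ge v$. As a function of $p$, the difference $u^p-v^p$ has derivative $v^p(|\ln v|-(u/v)^p|\ln u|)$, which can change sign only from positive to negative. The difference equals $u-v$ at both $p=1$ and $p=2$, so (1) follows.

Now let $a=\mu(\{1\})$, and let $b$ be the probability that $\nu$ gives to the group $\{0\}$. For any $q\in(0,1)$, the following is a factorization.

| Probability | $\alpha(0)$ | $\alpha(1)$ | $\beta(*)$ | $\beta(\{0\})$ |
|---|---|---|---|---|
| $q$ | $1$ | $1/q$ | $1$ | $0$ |
| $1-q$ | $1$ | $0$ | $1$ | $1/(1-q)$ |

With $u^p=a(1-b)$ and $v^p=(1-a)b$, its cost is

$$(1-a)(1-b)+u^pq^{-t}+v^p(1-q)^{-t}.$$

If $uv=0$, taking $q$ near $0$ or $1$ brings this below $1+s^2$. Otherwise, take $q=u/(u+v)$. The last two terms then sum to $(u+v)^p$. By (1), the cost is at most

$$1-ab+2s\sqrt{ab}\le1+s^2.\qquad\square$$

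For $0<\ell\le d$, choose $s=\sqrt{\ell/d}$, so that $t=\log_2(1+s)$. By Lemmas 2 and 5, $\mathcal G_0$ has constant $\mathcal K=e^\ell$. Define

$$T_\ell=4^{\sqrt{\ell d}}\,2^\ell.$$

Since $\ln(1+s)\ge2s/(2+s)$, we have $t\ln T_\ell\ge2\ell$, and so

$$T_\ell^{-t}\,\mathcal K\le e^{-\ell}.\tag{2}$$

**Upper bound in Theorem 1.** We begin with $\mathcal G_0$. Let $\ell=L+2/d$. If $\ell>d$, use the indicators of all $2^d=O(1/\epsilon)$ profiles. Otherwise, (2) and Lemma 3 give an $\epsilon$-safe model of size $(d/\epsilon)^{O(1)}4^{\sqrt{Ld}}$.

Now consider conjunctions over arbitrary alphabets. Those of mass at most $\epsilon$ can use $w=0$. There are at most $2^d/\epsilon$ others, because distinct conjunctions that fix the same attributes are disjoint. By a union bound over independent samples from $\mu$, some set $Z$ of at most $\lceil(d+L)/\epsilon\rceil$ profiles meets all of them.

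For $z\in Z$, map each profile $x$ to the bit vector $(\mathbf 1\{x_i\ne z_i\})_{i\le d}$. Every conjunction containing $z$ is the preimage of a member of $\mathcal G_0$. Take a safe model for the image of $\mu$, and pull its features back to $X$. The union of these models over $z\in Z$ is $\epsilon$-safe and has the claimed size. □

**A hard distribution.** For $L'>0$, let $a=\lfloor\sqrt{L'^2+L'd}-L'\rfloor$. Then

$$a^2\le L'(d-2a)\qquad\text{and}\qquad a\ge\sqrt{L'd}-L'-1.$$

Let $x$ and $A$ be independent uniformly random sets of size $a$. They are disjoint with probability

$$\prod_{j=0}^{a-1}\Big(1-\frac a{d-j}\Big)\ge e^{-a^2/(d-2a)}\ge e^{-L'}.\tag{3}$$

Given a rectangle, let $U$ be the union of its profiles, and let $u=|U|/d$. The measure of the rectangle is at most

$$\Pr[x\subseteq U]\,\Pr[A\cap U=\emptyset]\le u^a(1-u)^a\le4^{-a}.\tag{4}$$

**Lower bound in Theorem 1.** We may assume that $B\le d^2$, since lowering $B$ to $d^2$ preserves safety and changes the claimed bound by at most a factor of $64$. Put $\delta=B^{-1/2}\in[1/d,1]$. If $L\le\delta$, the claim follows from $k\ge1$.

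Otherwise, use the hard distribution with $L'=L-\delta$. By (3), its groups have mass at least $e^\delta\epsilon\ge(1+\delta)\epsilon$. Apply Lemma 4(b), using (4) and using (2) with $\ell=2\delta$. This gives

$$k\ge\frac{\delta^2\epsilon}{8}\,4^{\,a-\sqrt{2\delta d}}.$$

The claim follows because $a\ge\sqrt{Ld}-\sqrt{\delta d}-L-1$ and $1+\sqrt2<3$. □

**Proof of Corollary 1.** Let $\ell=L+1/d$. If $\ell>d$, then one of the $3^d$ disjoint pairs has probability at least $\epsilon3^{-d}\ge\epsilon^3/3$, which suffices.

Otherwise, take a factorization of cost at most $e^\ell$ under the laws of $x$ and $S_A$. By (2),

$$\mathbb E\big[\alpha\beta\,\mathbf 1\{\alpha\beta\le T_\ell\}\big]\ge\epsilon-e^{-\ell}\ge\frac{\epsilon}{2d},$$

where the expectation is also over $x$ and $A$. Some outcome therefore has a support of measure at least $\epsilon/(2dT_\ell)$. Take $U$ to be the union of the profiles in this rectangle. Optimality follows from (3) and (4) with $L'=L$. □

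### A.3 Proof of Theorem 2

**Lemma 6.** *Using only selecting factorizations, the family $\{\{0\},*\}$ has constant $1+(1/e+o(1))\,t^2\ln(1/t)$ as $t\to0$.*

*Proof.* Define $a$ and $b$ as in Lemma 5. For $u\in(0,1]$ and $r\in(0,1)$, use the following factorization.

| Probability | $\alpha$ | $\beta(*)$ | $\beta(\{0\})$ |
|---|---|---|---|
| $1-u$ | $\mathbf 1_{\{0,1\}}$ | $1$ | $0$ |
| $u(1-r)$ | $\mathbf 1_{\{0\}}$ | $1/(1-r)$ | $1/(u(1-r))$ |
| $ur$ | $\mathbf 1_{\{1\}}$ | $1/r$ | $0$ |

If $a=0$, take $u=1$ and $r\to0$. If $a=1$, take $r=1/2$ and $u\to0$. In both cases, the limiting cost is at most $1$.

Otherwise, take $r=a$ and $u=(1-a)^{(1-t)/t}$. Write $f(a)=a^{1-t}+(1-a)^{1-t}-1$. The cost is

$$(1-b)(1+uf(a))+b(1-a)^{1-t}u^{-t}\le1+uf(a).$$

We have $u\le e^{-a(1-t)/t}$ and $f(a)\le a(a^{-t}-1+t)$. Put $\ell=\ln(1/t)$.

If $a\ge t/\ell$, then $a^{-t}-1+t\le(1+o(1))t\ell$, while $ae^{-a(1-t)/t}\le t/(e(1-t))$. This gives the stated bound. If $a<t/\ell$, then $f(a)\le f(t/\ell)=O(t^2)$, because $f$ increases on $[0,1/2]$. □

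**Upper bound.** Take $t=\sqrt{2eL/(d\ln d)}$. By Lemmas 2 and 6, we can apply Lemma 3 to $\mathcal G_0$ with

$$\ln T=\frac{L+2/d}{t}+\Big(\frac1e+o(1)\Big)dt\ln\frac1t=(1+o(1))\sqrt{(2/e)Ld\ln d}.$$

We pass to all conjunctions through the set $Z$, as in Theorem 1. For binary attributes, the maps used there only flip bits, so the features remain indicators of conjunctions.

**Lower bound.** Consider an $(\epsilon,B)$-safe selection. Fix $L'\in(0,L)$ and $\eta\in(0,1/2)$ such that

$$e^{-L'}>\epsilon+\frac\epsilon B\Big(2+\frac1{1-e^{-\eta L'}}\Big).\tag{5}$$

Under $\mu$, let the attributes be independent, each equal to one with probability $\rho$. Set

$$\rho=\sqrt{\frac{2eL'}{d\ln d}},\qquad b=\lfloor L'/\rho\rfloor,\qquad H=\rho d\ln(1/\rho)=(e+o(1))\,b.$$

For $|A|=b$, we have $\mu(S_A)\to e^{-L'}$. By Lemma 1, some $w=\sum_D\gamma_D\mathbf 1_D$, summed over the selected conjunctions, satisfies

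$$\mu(\min(w,\mathbf 1_{S_A}))\ge\mu(S_A)-\epsilon,\qquad\mu((w-\mathbf 1_{S_A})_+)\le\epsilon/B .$$

Suppose that $D$ fixes a set $Z_D$ of $ud$ attributes to zero and $j$ attributes to one. We discard two kinds of terms from $w$.

*Terms with $j\le(u-\eta)\rho d$.* Conditionally on such a $D$, the weight $|x|$ has mean at most $(1-\eta)\rho d$ and variance at most $\rho d$. Let $E=\{|x|\le(1-\eta/2)\rho d\}$. By Chebyshev's inequality, $\mu(E\mid D)\ge1/2$ for large $d$, whereas $\mu(E)\to0$. These terms therefore have total mass

$$\sum\gamma_D\mu(D)\le2\mu(w\mathbf 1_E)\le2\epsilon/B+o(1).$$

*Terms with $|A\setminus Z_D|>\eta b$.* For these, $\mu(S_A^c\mid D)\ge1-e^{-\eta L'}-o(1)$. Since $\mu(w\mathbf 1_{S_A^c})\le\epsilon/B$, their total mass is at most $(\epsilon/B)/(1-e^{-\eta L'})+o(1)$.

By (5), the remaining conjunctions cover a set of mass at least $c$, where $c>0$ does not depend on $d$ or $A$. Each of them has $\mu(D)\le\rho^j\le e^{-(u-\eta)H}$.

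Now let $A$ be uniformly random, and put $b'=\lceil(1-\eta)b\rceil$. A given $D$ survives the second removal with probability at most $\binom b{b'}u^{b'}$. Hence

$$c\le k\binom b{b'}e^{\eta H}\max_{u\ge0}u^{b'}e^{-uH}=k\binom b{b'}e^{\eta H}\Big(\frac{b'}{eH}\Big)^{b'}.$$

Writing $\mathsf h$ for the binary entropy in nats, we obtain

$$\ln k\ge\big(2(1-\eta)-e\eta-\mathsf h(\eta)-o(1)\big)\,b,\qquad 2b=(1+o(1))\sqrt{(2/e)L'd\ln d}.$$

For $B=\infty$, condition (5) allows every $L'<L$ and every $\eta$, so we let $L'\to L$ and $\eta\to0$. For $B=1$ and any fixed $\eta$, it holds with $L'=L-2$ once $\epsilon$ is small enough. This proves both claims. □

### A.4 Proof of Theorem 3

We use the integrals

$$\int_0^\infty-\ln(1-e^{-z})\,dz=\int_0^\infty\frac{z}{e^z-1}\,dz=\frac{\pi^2}6.\tag{6}$$

**Lemma 7.** *Thresholds on one ordered attribute with at most $t^{-5}$ values have constant $1+(\pi^2/6+o(1))\,t^2$ as $t\to0$.*

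*Proof.* Let $X=\{0,\dots,r\}$. We bound the cost separately for each threshold $b$, which bounds it for every $\nu$. We may assume that $\mu$ has full support, since adding a uniform measure of mass $t^3$ changes the bound by a factor of $1+t^3$.

Let $Q_b=\mu(\{x\ge b\})$, with $Q_{r+1}=0$, and let $n=(1-\sqrt t)/t$. Draw a cut $c\in X$ with $\Pr[c\ge b]=Q_b^n$, and define

$$\alpha_0(x)=\frac{\mathbf 1\{c\le x\}}{1-Q_{x+1}^n},\qquad\beta_0(b)=\frac{\mathbf 1\{c\ge b\}}{Q_b^n}.$$

For $x<b$, the product vanishes. For $x\ge b$, write $Q_b=e^{-v}$ and $Q_{x+1}=e^{-z}$, where $v<z\le\infty$. Then $\mathbb E[\alpha_0\beta_0]=1-\Delta(x,b)$, where the deficit satisfies

$$0\le\Delta(x,b)=\frac{e^{nv}-1}{e^{nz}-1}\le\frac vz$$

by convexity. Set $\Delta=0$ for $x<b$.

We repair the deficit with rare outcomes. With probability $1-t^2$, use $\alpha=\alpha_0$ and $\beta=\beta_0/(1-t^2)$. With probability $t^2$, draw $y\in X$ uniformly, and use $\alpha=\mathbf 1_{\{y\}}$ and $\beta(b)=\Delta(y,b)|X|/t^2$. This is an exact factorization.

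Let

$$V(x)=(1-t^2)^{-t}\,Q_b^{-nt}\,(1-Q_{x+1}^n)^{-t}\ge1.$$

The cost at $b$ is at most

$$\sum_{x\ge b}\mu(x)\big[(1-\Delta)V(x)+\Delta\,t^{-7t}\big]\le\sum_{x\ge b}\mu(x)V(x)+(t^{-7t}-1)\sum_{x\ge b}\mu(x)\Delta(x,b).\tag{7}$$

Consider the first sum on the right. We have $\mu(x)=Q_x-Q_{x+1}$, and the function $y\mapsto(1-y^n)^{-t}$ is increasing. Hence

$$\sum_{x\ge b}\mu(x)(1-Q_{x+1}^n)^{-t}\le\int_0^{Q_b}(1-y^n)^{-t}\,dy\le Q_b(1+J),$$

where

$$J=\int_0^1\big[(1-y^n)^{-t}-1\big]dy\le\frac1n\int_0^\infty\big[(1-e^{-z})^{-t}-1\big]dz=\Big(\frac{\pi^2}6+o(1)\Big)t^2 .$$

The last step uses (6) and dominated convergence. Put $\bar v=\min(v,1)$. Since $Q_b^{1-nt}=e^{-\sqrt t\,v}\le1-\sqrt t\,\bar v/2$, the first sum is at most

$$1+J+O(t^3)-\sqrt t\,\bar v/2.$$

For the second sum, the same comparison with an integral gives

$$\sum_{x\ge b}\mu(x)\Delta(x,b)\le\int_v^\infty\frac vz\,e^{-z}\,dz\le\bar v\Big(1+\ln\frac1{\bar v}\Big)\le\Big(1+2\ln\frac1t\Big)(\bar v+t^2),$$

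and the sum is zero if $v=0$. Its contribution to (7) is therefore $O(t\ln^2(1/t))(\bar v+t^2)$. For small $t$, the part proportional to $\bar v$ is at most $\sqrt t\,\bar v/2$, and the remainder is $o(t^2)$. □

**Upper bound.** For each attribute, sort the thresholds into classes according to which interval of length $\epsilon/d^2$ contains $\mu(\{x_i<b_i\})$. Retain the largest threshold in each class. Rounding all thresholds up to retained ones shrinks any group by mass at most $\epsilon/d$.

It is thus enough to achieve error $\epsilon(1-1/d)$ on alphabets with at most $d^2/\epsilon+2$ values. Take $t=\sqrt{6L/(\pi^2d)}$. For large $d$, Lemma 7 applies. Lemmas 2 and 3 then give a model of size $d^{O(1)}T$, where

$$\ln T=(1+o(1))\Big(\frac Lt+\frac{\pi^2}6\,dt\Big)=(1+o(1))\,\pi\sqrt{2Ld/3}.$$

**Lower bound.** Fix $L'\in(0,L)$, a step size $\tau>0$, and a positive integer $r$. For $1\le l\le r$, let $\sigma_l=1/(e^{l\tau}-1)$. Set

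$$a=\Big\lfloor\sqrt{L'd\Big/\textstyle\sum_l l\sigma_l}\Big\rfloor,\qquad s_l=\lfloor a\sigma_l\rfloor .$$

Let $x$ be a uniformly random profile with exactly $a$ coordinates at each of the levels $0,\dots,r-1$, and all others at level $r$. Independently, let $b$ be a uniformly random threshold vector with exactly $s_l$ coordinates equal to $l$ for each $l$, and all others zero.

To bound the mass of a group, reveal $x$ one coordinate at a time on the $O(\sqrt d)$ coordinates where $b$ is positive. A threshold $l$ fails with conditional probability at most $la/(d-O(\sqrt d))$. Each group therefore has mass at least $e^{-L'}-o(1)$.

Next, consider a nonempty rectangle, and let $z$ be the coordinatewise minimum of its profiles. Every pair in the rectangle satisfies $b\le z\le x$. Let $u_l$ be the fraction of coordinates with $z_i<l$.

Place the low coordinates of $x$ one at a time, in increasing order of level. A coordinate at level $l-1$ must land in a set of $u_ld$ positions, and this set contains all positions already used. Its conditional probability of doing so is at most $u_l$. Placing the positive coordinates of $b$ in decreasing order of level likewise gives at most $1-u_l$ for each threshold $l$. The rectangle thus has measure at most

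$$\prod_{l=1}^r\max_{0\le u\le1}u^a(1-u)^{s_l}=\exp\Big(-(1+o(1))\,a\sum_{l=1}^r\psi_l\Big),$$

where

$$\psi_l=(1+\sigma_l)\ln(1+\sigma_l)-\sigma_l\ln\sigma_l=-\ln(1-e^{-l\tau})+\frac{l\tau}{e^{l\tau}-1}.$$

Lemma 4(a), with a small constant $\delta$, gives

$$\ln k\ge(1-o(1))\,\sqrt{L'd}\ \frac{\sum_l\psi_l}{\sqrt{\sum_l l\sigma_l}} .$$

Let $r\to\infty$ and then $\tau\to0$. By (6), $\tau\sum_l\psi_l\to\pi^2/3$ and $\tau^2\sum_l l\sigma_l\to\pi^2/6$. The ratio above therefore tends to $\pi\sqrt{2/3}$. Letting $L'\to L$ proves the first claim.

For $B=1$, take $L'=L-1$, $\delta=1$ and $t=d^{-1/2}$. By Lemmas 2 and 7, the family has constant $e^2$ for large $d$, so Lemma 4(b) applies with $T=e^{4\sqrt d}$. The same rectangle bound now gives

$$\ln k\ge\Big(\pi\sqrt{2(L-1)/3}-4-o(1)\Big)\sqrt d .$$

The ratio of this leading constant to $\pi\sqrt{2L/3}$ tends to $1$ as $\epsilon\to0$. □
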